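\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{center}
{\LARGE Logistic regression conditioned on non-separation, with applications to Laplace power-expected-posterior priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Laplace power-expected-posterior (LPEP) priors are Gaussian mixtures centered at maximum likelihood estimates from imaginary samples that are conditioned to be non-separable. With $n$ observations and $p$ Gaussian covariates, non-separation has a sharp threshold in $p/n$, and the existing theory of the estimator stops short of it. We find the limit law of the estimator at the threshold and, conditionally on its existence, beyond it. In the critical window its norm has order $\sqrt n\log\log n/\log n$, and the rescaled reciprocal converges to the positive part of a normal variable. Beyond the threshold the norm has order $n\log\log n/\log n$ and a Fr\'echet limit, and we obtain the probability of existence up to a factor $1+o(1)$. The first result holds for every intercept and signal strength. The second holds on an interval of values of $p/n$, which for imaginary samples extends to $1$. We also identify the intrinsic LPEP prior for every limit of $p/n$ in $[0,1)$, and show that the prior for the full model leaves the unit information scale when this limit exceeds $1/2$.
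\end{abstract}

\section{Introduction}

Bayesian variable selection in logistic regression needs proper priors that can be specified without subjective input. Several constructions rely on imaginary data, including expected-posterior priors (P\'erez and Berger, 2002) and power-expected-posterior priors (Fouskakis et al., 2015, 2018). Porwal and Rodriguez (2021) proposed a version, the LPEP prior, in which each imaginary sample contributes a Gaussian component centered at its maximum likelihood estimate (MLE). Since separated samples have no MLE (Albert and Anderson, 1984), the imaginary sample is conditioned on non-separation. Their theory keeps the number of covariates $p$ fixed, and they identify the finiteness of these estimates as the obstacle to letting $p$ grow with the sample size $n$.

This leads to a question about logistic regression itself. For Gaussian covariates, Cand\`es and Sur (2020), extending Cover (1965), found a threshold $h\le 1/2$ such that the MLE exists with high probability if $p/n<h$ and with vanishing probability if $p/n>h$. The estimator is well understood strictly below the threshold (Sur and Cand\`es, 2019; Zhao et al., 2022), and finite-sample bounds are available when $p/n$ is a sufficiently small multiple of $h$ (Chardon et al., 2024). Work above the threshold replaces the MLE by a maximum-margin or penalized estimator (e.g., Montanari et al., 2019; Sterzinger, 2026). The LPEP prior, however, is defined up to $p=n-2$. Over half of that range it is built from an estimator that is forced to exist by an exponentially rare event. To our knowledge, neither the law nor the order of magnitude of the MLE was known in that regime or at the threshold.

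In this paper we determine both. Theorem \ref{th:window} gives the limit law in the critical window $p=nh+O(\sqrt n)$. Theorem \ref{th:beyond} gives the conditional limit law beyond the window, together with exact asymptotics for the probability that the MLE exists. We then describe the LPEP prior when $p$ is proportional to $n$.

The proof uses the Kac--Rice formula for the density of an estimator (Skovgaard, 1990). In high dimensions that formula has been evaluated to exponential order by Maillard et al.\ (2020) and Asgari et al.\ (2025), but our questions require a factor $1+o(1)$. We reach this precision because the proximal map that appears asymptotically in Sur and Cand\`es (2019) turns the formula, for every finite $n$ and $p$, into a local probability for a sum of independent vectors of dimension four. The resulting lower bound is matched by an upper bound from conic integral geometry (Amelunxen et al., 2014), the tool used by Cand\`es and Sur (2020).

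Section \ref{sec:review} recalls the prior and the threshold. Section \ref{sec:mle} states the results on the MLE, and Section \ref{sec:lpep} applies them to the prior. Section \ref{sec:disc} discusses their limitations. The proofs are in the appendices.

\section{LPEP priors and separation: A brief review}\label{sec:review}

Let $X$ be an $n\times(p+1)$ design matrix that includes an intercept, and let $\cA(X)\subset\{0,1\}^n$ be the set of responses for which the full model has a finite MLE. For a model $\gamma$ and $y^*\in\cA(X)$, let $\hat\beta_\gamma(y^*)$ be the MLE and $H_\gamma(y^*)$ the observed information. The LPEP prior is the law of $\beta_\gamma$ in the hierarchy
\begin{equation}\label{eq:lpep}
\beta_\gamma\mid y^*,\delta\sim \mathsf N\big(\hat\beta_\gamma(y^*),\,\delta H_\gamma(y^*)^{-1}\big),\qquad
m^*(y^*\mid X)\propto \tilde m(y^*)\,\mathbf 1\{y^*\in\cA(X)\}.
\end{equation}
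Under $\tilde m$ the labels are independent Bernoulli$(\theta)$ variables given $\theta$, and $\theta$ has the arcsine law Beta$(1/2,1/2)$. The unit information version takes $\delta=n$, and the other versions give $\delta$ a hyperprior.

We study the event $y\in\cA(X)$ under a general logistic model. The covariates $x_i\in\reals^p$ are independent $\mathsf N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. A linear change of coordinates reduces the model to
\[
\Sigma=I,\qquad \Pr(y_i=1\mid x_i)=\expit(\alpha_0+\alpha_1x_{i1}),
\]
where $\alpha_1\ge0$ is the standard deviation of the true linear predictor. Imaginary samples correspond to $\alpha=(\logit\theta,0)$. Let $\cE$ be the event that the MLE exists. For a generic observation $(x,y)$, an independent $g\sim\mathsf N(0,1)$ and $b=(b_0,b_1)^T$, put
\[
v=(v_0,v_1)^T=(2y-1)(1,x_1)^T,\qquad w=g+v^Tb,\qquad w_\pm=\max(\pm w,0).
\]
Cand\`es and Sur (2020) proved that, when $p/n\to\kappa\in(0,1)$, $\Pr(\cE)$ tends to $1$ if $\kappa<h(\alpha)$ and to $0$ if $\kappa>h(\alpha)$, where
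\[
h(\alpha)=\min_b \E(w_-^2).
\]
For fair labels, Cover (1965) gives the exact value: almost surely,
\begin{equation}\label{eq:cover}
2^{-n}|\cA(X)|=\Pr\{\mathrm{Bin}(n-1,1/2)\ge p+1\}.
\end{equation}

\section{The maximum likelihood estimator at and beyond the threshold}\label{sec:mle}

On $\cE$, let $(\hat\beta_0,\dots,\hat\beta_p)$ be the MLE and $\hat\theta_i$ the fitted probabilities, and define
\[
\hat R=\Big(\sum_{j\ge2}\hat\beta_j^2\Big)^{1/2},\qquad \hat b=\frac{(\hat\beta_0,\hat\beta_1)^T}{\hat R},\qquad \hat\lambda=\frac1n\sum_i|y_i-\hat\theta_i| .
\]
Off $\cE$, set $\hat R=\infty$. By rotational invariance, the direction of $(\hat\beta_2,\dots,\hat\beta_p)$ is uniform given $(\hat b,\hat R)$, so this pair determines the law of the MLE. We allow $\alpha$ to depend on $n$ as long as it converges.

The limits are expressed through a tilted law for $(w,v)$. Call $(b,t)$ \emph{admissible} if $t\ge0$ and $2t(1+b_1^2)<1$. Let $M(b,t)=\E\exp(tw_-^2)$, and let $\Pr_{b,t}$ and $\E_{b,t}$ refer to the law of $(w,v)$ reweighted by $\exp(tw_-^2)/M(b,t)$.

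\begin{lemma}\label{le:tilt}
For each $t$, the equation $\E_{b,t}(vw_-)=0$ has at most one admissible solution $b(t)$. The solution exists on a maximal interval $[0,\bar t)$ with $\bar t>0$, and it is smooth in $(\alpha,t)$. The function $\kappa(t)=\Pr_{b(t),t}(w<0)$ has a positive derivative, and increases from $h(\alpha)$ to a limit $\bar\kappa(\alpha)$. If $\alpha_1=0$, then $\bar t=1/2$ and $\bar\kappa(\alpha)=1$.
\end{lemma}

The proof is in Appendix \ref{ap:tilt}. With $b=b(t)$ and expectations under $\Pr_{b,t}$, define
\begin{gather*}
\tau=\sqrt{1-2t},\qquad \mu=\E(w_-),\qquad \nu^{-1}=(1+b_1^2)^{-1}-2t,\\
A=\E(vv^T;w<0),\qquad \Omega=\E(vv^Tw_-^2),\qquad \Lambda=A+2t\Omega,\\
c_0=(\det A/\det\Lambda)^{1/2},\qquad \sigma^2=\kappa(t)\{1-\kappa(t)\}+b^T(\Omega^{-1}+2tA^{-1})^{-1}b .
\end{gather*}

\subsection{The critical window}

\begin{theorem}\label{th:window}
Suppose that $\{p-nh(\alpha)\}/\sqrt n\to z\in\reals$, and evaluate the constants at $t=0$ and the limiting $\alpha$. If $\mathcal N$ is standard normal, then $\Pr(\cE)\to\Pr(\sigma\mathcal N>z)$ and
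\[
\frac{\mu\sqrt n\,\log\log n}{\hat R\,\log n}\ \xrightarrow{d}\ (\sigma\mathcal N-z)_+ .
\]
\end{theorem}

The Gaussian shape of $\Pr(\cE)$ is in line with the central limit theorem of Goldstein et al.\ (2017) for conic phase transitions. The main content of Theorem \ref{th:window} is the law of the estimator.

\subsection{Beyond the threshold}

\begin{theorem}\label{th:beyond}
Suppose that $\{p-nh(\alpha)\}/\sqrt n\to\infty$ and $p/n\to\kappa<\bar\kappa(\lim\alpha)$. Evaluate the constants at the solution $t$ of $\kappa(t)=(p+1)/n$. Then
\begin{equation}\label{eq:prob}
\Pr(\cE)=\{1+o(1)\}\,\frac{c_0\,\tau^{p}\,M(b(t),t)^n}{t\sigma\sqrt{2\pi n}},
\end{equation}
and, conditionally on $\cE$,
\[
\frac{\mu\, nt\,\log\log n}{2\hat R\,\log(nt)}\ \xrightarrow{d}\ \mathrm{Exp}(1).
\]
\end{theorem}

For fair labels and $1/2<\kappa<1$ we have $b(t)=0$ and $\tau\to(1-\kappa)/\kappa$. In this case \eqref{eq:prob} agrees with \eqref{eq:cover}, and the limit law reads
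\begin{equation}\label{eq:fair}
\Pr\Big(\hat R\le x\,\frac{n\log\log n}{\log n}\ \Big|\ \cE\Big)\longrightarrow
\exp\Big\{-\frac{2\kappa-1}{\sqrt{8\pi}\,(1-\kappa)\,x}\Big\},\qquad x>0 .
\end{equation}

\subsection{Direction and fitted values}

Although the coefficients grow polynomially, the fitted probabilities approach the labels only at a logarithmic rate.

\begin{theorem}\label{th:fit}
In the setting of Theorem \ref{th:window} or Theorem \ref{th:beyond}, conditionally on $\cE$, both $\hat b-b(t)$ and $\hat\lambda\,(2\nu\log\hat R)^{1/2}-\mu$ tend to zero in probability.
\end{theorem}

The three theorems are proved in Appendix \ref{ap:main}. The following informal picture may help in reading it. About $p$ observations lie almost on the fitted hyperplane, with residuals that behave like $w_-/a$ for a large $a$. Residuals cannot exceed one, so a fraction $\varepsilon=\Pr_{b,t}(w<-a)$ of the observations is grossly misclassified. The score equation in the direction of the MLE balances these two groups and gives $\varepsilon\asymp(\log a)/\hat R$, whence $a^2\asymp\log \hat R$. The squared distances of the gross errors from the hyperplane add up to a quantity of order $n\varepsilon/a^2$. This sum plays the role of the number of covariates that could still be added before separation occurs, which has order $\sqrt n$ in the window and order $1/t$ beyond it.

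\section{Properties of the LPEP prior with many covariates}\label{sec:lpep}

In this section $X$ has its unconditioned Gaussian law, and $y^*$ is then drawn from $m^*(\cdot\mid X)$.

\subsection{The intrinsic prior}

Fix a model $\gamma$ with finitely many covariates, and let $\Sigma_\gamma$, assumed free of $n$, be the second moment matrix of its regressors, including the intercept. For $\kappa<1/2$, let $F_\kappa$ be the arcsine law conditioned on $\{\theta:h(\logit\theta,0)>\kappa\}$. For $\kappa\ge1/2$, let $F_\kappa$ be the point mass at $1/2$.

\begin{theorem}\label{th:intrinsic}
If $p/n\to\kappa\in[0,1)$, then the total variation distance between the unit information LPEP prior for $\beta_\gamma$ and
\[
\int \mathsf N\Big((\logit\theta,0,\dots,0)^T,\ \frac{\Sigma_\gamma^{-1}}{\theta(1-\theta)}\Big)\,F_\kappa(d\theta)
\]
tends to zero in probability.
\end{theorem}

Theorem 3 of Porwal and Rodriguez (2021) states the limit $\mathsf N(0,4\Sigma_\gamma^{-1})$ for fixed $p$. That statement needs correction, because symmetry of $m^*$ under a swap of the labels does not make the fitted intercept converge to zero. By Theorem \ref{th:intrinsic}, the stated formula is the limit exactly when $\kappa\ge1/2$.

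\subsection{The scale of the prior for the full model}

The conditioning affects the full model very differently. Let $\|\beta\|$ be the root mean square of the linear predictor under the covariate law. The prior $\mathsf N(0,4\Sigma_\gamma^{-1})$ for the full model concentrates at $\|\beta\|\approx2\sqrt p$.

\begin{theorem}\label{th:full}
Let $p/n\to\kappa\in(1/2,1)$ and $r_n=n\log\log n/\log n$. In the full model, $\|\hat\beta(y^*)\|/r_n$ and its reciprocal are bounded in probability. For every choice of $\delta$ or of its hyperprior, and every $c_n\to0$, the LPEP prior probability of $\{\|\beta\|\le c_nr_n\}$ tends to zero in probability. If $\tilde m$ is replaced by the uniform distribution, then $\|\hat\beta(y^*)\|/r_n$ has the limit law in \eqref{eq:fair}.
\end{theorem}

Both theorems are proved in Appendix \ref{ap:lpep}.

\section{Discussion}\label{sec:disc}

Conditioning on non-separation keeps the MLE finite, but beyond the threshold it leaves the estimate almost linear in $n$, with a limit law that has no mean. The LPEP prior for the full model inherits this scale through the centers of its components, so no choice of $\delta$ can restore the unit information scale.

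The results have three limitations. First, the covariates are Gaussian. Second, when the true slope is nonzero, Theorem \ref{th:beyond} stops at $\bar\kappa(\alpha)$. We suspect that, when $\bar\kappa(\alpha)<1$, existence past that point is caused by a single extreme observation, but we have not proved this. The restriction does not affect imaginary samples. Third, the normalizations contain $\log\log n$, so convergence should be expected to be very slow. For numerical work, the finite-sample expression in Lemma \ref{le:kr} is a better starting point than the limits.

\appendix

\section{Proof of Lemma \ref{le:tilt} (Tilted laws)}\label{ap:tilt}

We write $\phi_V$ for the centered normal density with covariance $V$, and $\phi=\phi_1$. The positive constants $c,C$ may change between uses. On $v_0=\pm1$, the density of $\Pr_{b,t}$ is
\[
p_b(w,v)=M(b,t)^{-1}\phi(w-v^Tb)\,e^{tw_-^2}\,\phi(v_1)\expit(\alpha^Tv).
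\]
Let $q$ be the marginal density of $w$. Complete the square in $v_1$ and use the fact that $\log\expit$ is Lipschitz. Uniformly on compact sets of $\alpha$ and admissible $(b,t)$, this gives
\begin{equation}\label{eq:tails}
p_b\le Ce^{-c(w^2+v_1^2)},\quad \E(|v|^l\mid w)\le C_l(1+|w|)^l,\quad (\log q)'(w)=\frac{|w|}{\nu}+O(1)\ \ (w<0).
\end{equation}
In particular, expectations of polynomially bounded functions are smooth in $(\alpha,b,t)$. Integration by parts gives, for such functions that are absolutely continuous in $w$,
\begin{equation}\label{eq:stein}
\E_{b,t}\{F(w,v)(w-v^Tb+2tw_-)\}=\E_{b,t}(\partial_wF).
\end{equation}
We also have $\nabla_b\log M=-2t\,\E_{b,t}(vw_-)$ and $\nabla_b\log p_b=v(w-v^Tb)-\nabla_b\log M$. At a solution of $\E_{b,t}(vw_-)=0$, apply \eqref{eq:stein} to $w_-$, $vw_-^2$ and $vv^Tw_-$ to obtain
\begin{gather}
\tau^2\E(w_-^2)=\Pr(w<0),\qquad \tau^2\E(vw_-^3)=-\Omega b,\qquad \nabla_b^2\log M=2t\Lambda,\label{eq:id1}\\
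\nabla_b\E(vw_-)=-\Lambda,\qquad \nabla_b\Pr(w<0)=-Ab,\qquad \tau^2\nabla_b\E(w_-^2)=2t\Omega b.\label{eq:id2}
\end{gather}

For $t>0$, a solution minimizes the strictly convex function $M(\cdot,t)$. For $t=0$, it minimizes $\E(w_-^2)$, which is strictly convex and coercive. This gives uniqueness, existence at $t=0$, and $\kappa(0)=h(\alpha)$. As $\Lambda$ is invertible, the implicit function theorem shows that the solution exists on an open set of $(\alpha,t)$ and is smooth there. Since $\partial_t\E(F)=\mathrm{Cov}(F,w_-^2)$, we get $b'(t)=-\Lambda^{-1}\Omega b/\tau^2$ and
\[
\tau^2\kappa'(t)=\kappa(t)\{1-\kappa(t)\}+b^TA\Lambda^{-1}\Omega b=\sigma^2>0 .
\]
If $\alpha_1=0$, then $v_1$ is centered and independent of $v_0$. For every $t\in(0,1/2)$, a solution is then obtained by setting $b_1=0$ and minimizing the coercive function $M$ over $b_0$. Moreover, $1-\kappa(t)\le1/M$ and $M\ge c\,\E\exp(tg_-^2)\to\infty$ as $t\to1/2$. \hfill$\Box$

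\section{Proof of Theorems \ref{th:window}--\ref{th:fit} (Limit laws)}\label{ap:main}

\subsection{Reduction to two bounds}

In the setting of Theorem \ref{th:window}, put
\[
t=0,\qquad \ell=\sqrt n,\qquad f(\rho)=\phi_{\sigma^2}(z+\rho).
\]
In the setting of Theorem \ref{th:beyond}, where $t\sqrt n\to\infty$ by Lemma \ref{le:tilt}, put
\[
z=0,\qquad \ell=1/t,\qquad f(\rho)=c_0\phi_{\sigma^2}(0)e^{-\rho}.
\]
Let $d=p+1$, $b_n=b(t)$, $\kappa_n=\kappa(t)$ and $M_n=M(b_n,t)$. In both settings $(b_n,t)$ converges to an admissible pair, $\kappa_n\to\kappa\in(0,1)$, $(d-n\kappa_n)/\sqrt n\to z$, and eventually $2\le\ell\le\sqrt n$. The constants of Section \ref{sec:mle} are evaluated at $(b_n,t)$, and at their limits inside $f$. We abbreviate $\E_{b,t}$ to $\E_b$ and define
\[
D(R)=\frac{n\mu\log\log n}{2R\log(n/\ell)},\qquad \Pi_n=\frac{\tau^pM_n^n\,\ell}{\sqrt n}.
\]
The statistic in each of Theorems \ref{th:window} and \ref{th:beyond} is $D(\hat R)/\ell$, up to a factor $1+o(1)$.

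\begin{proposition}\label{pr:upper}
$\limsup\Pr(\cE)/\Pi_n\le\int_0^\infty f$.
\end{proposition}

\begin{proposition}\label{pr:lower}
For $0<\rho_1<\rho_2$ and small $\iota>0$, let $\cK_n$ be the set of $(b,R,\lambda)$ with $D(R)/\ell\in[\rho_1,\rho_2]$, $|b-b_n|\le\iota$ and $|\lambda(2\nu\log R)^{1/2}-\mu|\le\iota$. Then
\[
\liminf\Pr\{\cE,\ (\hat b,\hat R,\hat\lambda)\in\cK_n\}/\Pi_n\ge\int_{\rho_1}^{\rho_2}f .
\]
\end{proposition}

Letting $\rho_1\to0$ and $\rho_2\to\infty$ gives $\Pr(\cE)\sim\Pi_n\int_0^\infty f$. The lower bounds therefore account for all of the conditional mass, and Theorems \ref{th:window}--\ref{th:fit} follow. Both propositions use the identity
\begin{equation}\label{eq:gauss}
\det A\int_{\reals^2} e^{ts^T\Lambda s}\,\phi_\Omega(\Lambda s)\,\phi_{\kappa_n(1-\kappa_n)}(x+b_n^TAs)\,ds=c_0\,\phi_{\sigma^2}(x),
\end{equation}
which holds because $\Lambda\Omega^{-1}\Lambda-2t\Lambda=A(\Omega^{-1}+2tA^{-1})A$.

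Throughout, $Z$ is the $n\times d$ matrix with rows $(2y_i-1)(1,x_i^T)$. Thus $Z=(V,G)$, where $V$ has rows $v_i^T$ and $G$ is an independent $n\times(p-1)$ standard normal matrix. A subscript $S$ selects rows.

\subsection{A local limit lemma}

The next lemma is a version of the classical splitting argument for local limit theorems.

\begin{lemma}\label{le:local}
For each $n$, take $j=j_n$ i.i.d.\ observations, and let $X_i$ be a function of the $i$th, the same for every $i$, with values in a fixed Euclidean space. Suppose that $0<\epsilon_n\le1$, $j\epsilon_n\to\infty$, $\E|X_1|^3=O(\epsilon_n)$ and $\mathrm{Cov}(X_1)/\epsilon_n\to\Xi$, a nonsingular matrix. Suppose that the law of $X_1+X_2$ dominates $c\epsilon_n$ times Lebesgue measure on a fixed ball. Let $T=(j\epsilon_n)^{-1/2}\sum_i(X_i-\E X_i)$.
\begin{itemize}
\item[(a)] Split the observations into halves. Let $\mathcal G$ be the intersection of two events with probabilities tending to one, one determined by each half. Then $\Pr(T\in\cdot\,,\mathcal G)$ has density at least $\phi_\Xi-o(1)$, uniformly.
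\item[(b)] If $\epsilon_n=1$ and the densities of $X_1$ are bounded in $L^{3/2}$, then the density of $T$ converges uniformly to $\phi_\Xi$.
\end{itemize}
\end{lemma}

Here and below, ``has density at least'' refers to the absolutely continuous part.

\begin{proof}
Group the summands in pairs. Each pair sum can be generated so that, with probability $c\epsilon_n$, it is uniform on the ball. With probability tending to one, the sum over a half is therefore a sum of $\lfloor c'j\epsilon_n\rfloor$ independent uniform vectors plus an independent remainder. After normalization, the first part converges in total variation to a nondegenerate normal law. So the normalized half sum is asymptotically close in total variation to laws with equicontinuous densities. It converges weakly by Lyapunov's theorem, and hence it converges in total variation to $\mathsf N(0,\Xi/2)$. This remains true after restriction to an event of probability tending to one.

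The minimum of the restricted density and $\phi_{\Xi/2}$ is bounded and converges in $L^1$, hence in $L^2$. The convolution of two such functions converges uniformly to $\phi_\Xi$, which proves (a).

In (b), a sum of three summands has bounded density by Young's inequality. In dimension $l$, a sum of $j$ independent vectors with densities at most $C$ has density at most $C(e/j)^{l/2}$ (Bobkov and Chistyakov, 2015). The normalized half sums thus have bounded densities, and the same argument applies without taking a minimum.
\end{proof}

\subsection{Proof of Proposition \ref{pr:upper}}

We use two facts about a polyhedral cone $\mathcal C$ that contains no line (Amelunxen et al., 2014, Section 5; McCoy and Tropp, 2014). Project a standard normal vector onto $\mathcal C$, and let $I$ be the dimension of the face whose relative interior contains the projection. First, a uniformly random subspace of codimension $l$ meets $\mathcal C\setminus\{0\}$ with probability $2\sum_{i\ge0}\Pr(I=l+1+2i)$. Second, given $I$, the squared length of the projection is $\chi^2_I$.

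On $\cE$, the score equation shows that $\ker G^T$ meets $\mathcal C=\{\lambda\ge0:V^T\lambda=0\}$ away from the origin. Let $g\in\reals^n$ be standard normal, and let $\tilde b$ attain $L=\min_b|(g+Vb)_-|^2$. The projection of $-g$ onto $\mathcal C$ is $(g+V\tilde b)_-$. Let $N$ be the number of its nonzero entries. Any two rows of $V$ are almost surely linearly independent, so $I=N-2$ when $N>0$. The two facts give
\begin{equation}\label{eq:crofton}
\Pr(\cE)\le2\sum_{i\ge0}\Pr(N=p+2+2i),\qquad \Pr(N=j)=\tau^{j-2}\,\E(e^{tL};N=j)\quad(j\ge3).
\end{equation}
In particular, for every admissible $(b,t)$,
\begin{equation}\label{eq:chernoff}
\Pr(N\ge j)\le(1-2t)^{(j-2)/2}M(b,t)^n .
\end{equation}
We claim that, uniformly in $j\ge d$,
\begin{equation}\label{eq:localN}
\E(e^{tL};N=j)\le \frac{M_n^n}{\sqrt n}\Big\{c_0\,\phi_{\sigma^2}\Big(\frac{j-n\kappa_n}{\sqrt n}\Big)+o(1)\Big\}.
\end{equation}
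In the setting of Theorem \ref{th:beyond}, the proposition follows by summing a geometric series, since $2/(1-\tau^2)=\ell$. In the setting of Theorem \ref{th:window}, it follows from a Riemann sum over $j\le n\kappa_n+K\sqrt n$. The remaining terms total at most $Ce^{-K}$, by \eqref{eq:chernoff} at $(b_n,n^{-1/2})$.

To prove \eqref{eq:localN}, put $w_i=g_i+v_i^Tb$, $S=\{i:w_i<0\}$ and $W=\sum_iv_iw_{i,-}$, all viewed as functions of $b$. On $\{N=j\}$, the point $\tilde b$ is a zero of $W$ determined by the observations in $S$. Thus almost surely no $w_i$ vanishes there, and the Jacobian is $\det(V_S^TV_S)>0$. Let $\chi_\epsilon$ be the uniform density on the disc of radius $\epsilon$. For open $\mathcal O$ and a random continuous function $F\ge0$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\E\{F(\tilde b);N=j,\tilde b\in\mathcal O\}\le\liminf_{\epsilon\to0}\int_{\mathcal O}\E\{F(b)\chi_\epsilon(W)\det(V_S^TV_S);|S|=j\}\,db .
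\end{equation}
We use two weights that bound $e^{tL}$ at $\tilde b$. The weight $F(b)=\exp\{t|(g+Vb)_-|^2\}$ tilts the observations at $b$ and contributes a factor $M(b,t)^n$. The constant weight $\exp\{t|(g+Vb_n)_-|^2\}$ tilts them at $b_n$ and contributes $M_n^n$.

Under either tilt, $(w,v)$ has a density bounded by $Ce^{-c(w^2+v_1^2)}$ in the ranges of $b$ used below. The map $(w,v_1)\mapsto vw_-$ has Jacobian $|w|$ on $w<0$, so the conditional density of $vw_-$ given $w<0$ is bounded in $L^{3/2}$. Condition on $S$, with $|S|=j$. As in Lemma \ref{le:local}(b), the contribution to $W$ of either half of $S$ has density $O(1/n)$. If $U=U'+U''$ is any sum over $S$, split into these halves, then conditioning on one half at a time shows that
\begin{equation}\label{eq:halves}
\E(|U|^l;W\in\cdot)\ \text{ has density at most }\ C_l\,n^{-1}\big(\E|U'|^l+\E|U''|^l\big).
\end{equation}
Write $b=b_n+s/\sqrt n$ and cover the plane by three ranges.

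\emph{The range $|s|<2K$.} Tilt at $b$. By \eqref{eq:id1}, \eqref{eq:id2} and the binomial local limit theorem,
\[
M(b,t)^n\sim M_n^ne^{ts^T\Lambda s},\qquad
\sqrt n\,\Pr(|S|=j)=\phi_{\kappa(1-\kappa)}\Big(\frac{j-n\kappa_n}{\sqrt n}+b_n^TAs\Big)+o(1).
\]
By \eqref{eq:halves}, the density of $W$ weighted by $\det(V_S^TV_S)$ is $O(n)$, so we may assume that $j/n\to\kappa$. Then Lemma \ref{le:local}(b) shows that $W$ has density $n^{-1}\{\phi_\Omega(\Lambda s)+o(1)\}$ near the origin. By \eqref{eq:halves} with $U=V_S^TV_S-\E(V_S^TV_S)$, replacing the determinant by $n^2\det A$ changes the weighted density by $o(n)$. Since $db=ds/n$, identity \eqref{eq:gauss} bounds this part of \eqref{eq:fatou} by the right side of \eqref{eq:localN}.

\emph{The range $K<|s|<2\sqrt n$.} Tilt at $b_n$. The expectation of $(g+v^Tb)_-^2$ is then strongly convex on bounded sets and minimized at $b_n$. Hence $|\E W|\ge c\sqrt n|s|$ given $S$. When $W$ is near the origin,
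\[
\det(V_S^TV_S)\le \frac{Cn^2}{|s|^{3}}\Big\{\Big(\frac{|W-\E W|}{\sqrt n}\Big)^6+\Big(\frac1n\sum_S|v_i|^2\Big)^4\Big\}.
\]
By \eqref{eq:halves}, the weighted density there is at most $Cn|s|^{-3}$. As $\Pr(|S|=j)\le C/\sqrt n$, this range contributes at most $CM_n^n/(K\sqrt n)$.

\emph{The range $|b-b_n|>1$.} Tilt at $b_n$ again. The convex function $n^{-1}|(g+Vb)_-|^2$ has an expectation that, on the unit circle around $b_n$, exceeds its value at $b_n$ by a fixed amount. By convexity, the function is uniformly close to its expectation on that disc if it is close on a fixed finite grid. Chebyshev's inequality shows that $|\tilde b-b_n|>1$ has tilted probability $O(1/n)$, so this range contributes $O(M_n^n/n)$.

Letting $K\to\infty$ proves \eqref{eq:localN}. \hfill$\Box$

\subsection{A finite-sample Kac--Rice bound}

For $R,a>0$, define $\xi=\xi(w)$ and $u=u(w)$ by
\begin{equation}\label{eq:prox}
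w=\xi-u,\qquad u=a\expit(-R\xi),\qquad\text{so that}\qquad \xi'(w)=\frac1{1+Ru(a-u)/a}.
\end{equation}
Extend $\Pr_{b,t}$ by a Bernoulli variable $B$ with $\Pr(B=1\mid w,v)=1-\xi'(w)$, and take $n$ independent copies. Put $S=\{i:B_i=1\}$, let $P$ be the projection onto the column space of $V_S$, and define
\[
W=\sum_iu_iv_i,\quad T=\sum_iu_i\xi_i,\quad \Delta=\sum_i(\xi_i^2-w_{i,+}^2),\quad J=\det(V_S^TV_S)\{u_S^T(I-P)\xi_S\}^2 .
\]

\begin{lemma}\label{le:kr}
Let $3\le p\le n-2$. Let $\cK$ be a compact set of triples $(b,R,\lambda)$ with $R>0$ and $(b,t)$ admissible. Let $\psi(b,R,a)\ge0$ be measurable, and suppose that, whenever $\psi>0$, the measure
\[
\E_{b}\Big\{Je^{-t\Delta};\ |S|=d,\ \Big(b,R,\frac{\sum_iu_i}{na}\Big)\in\cK,\ (W,T)\in\cdot\,\Big\}
\]
has density at least $\psi(b,R,a)$ on a neighborhood of the origin. Then
\[
\Pr\{\cE,\ (\hat b,\hat R,\hat\lambda)\in\cK\}\ge2\tau^p\iiint M(b,t)^n\,\psi(b,R,a)\,\frac{da}a\,\frac{dR}R\,db .
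\]
\end{lemma}

\begin{proof}
Write $\beta=R(b,e)$, with $e$ a unit vector in $\reals^{p-1}$, so that $d\beta=R^p\,db\,dR\,de$. Put $\lambda=\expit(-Z\beta)\in\reals^n$, and let $\mathcal B$ be the compact set of $\beta$ for which $(b,R,n^{-1}\sum_i\lambda_i)\in\cK$. The score $\beta\mapsto Z^T\lambda$ is injective. By the Cauchy--Binet formula for its Jacobian,
\[
I_\epsilon=\int_{\mathcal B}\phi_{\epsilon I}(Z^T\lambda)\sum_{|S|=d}\det(Z_S)^2\prod_{i\in S}\lambda_i(1-\lambda_i)\,d\beta
\]
is the $\mathsf N(0,\epsilon I)$ measure of the image of $\mathcal B$. It is at most one, and it tends to zero as $\epsilon\to0$ unless the MLE lies in $\mathcal B$. The required probability is therefore at least $\liminf\E I_\epsilon$.

Fix $\beta$ and rotate $G$ to $(\zeta,G')$, where $\zeta=Ge$. Put $\xi=Vb+\zeta$ and $Y=(V,\xi)$. Then $\lambda=\expit(-R\xi)$ does not involve $G'$. Let $Q=|\lambda|^2+\epsilon$. The factor $\phi_{\epsilon I}(G'^T\lambda)$ has expectation $(2\pi Q)^{-(p-2)/2}$ over $G'$. After weighting by it, the $p-2$ columns of $G'$ are independent $\mathsf N(0,I-\lambda\lambda^T/Q)$ vectors. A square matrix of order $l$ with independent $\mathsf N(0,\Xi)$ columns has expected squared determinant $l!\det\Xi$. If $P_Y$ projects onto the column space of $Y_S$, then the weighted mean of $\det(Z_S)^2$ is consequently
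\[
(p-2)!\,\det(Y_S^TY_S)\Big\{1-\frac{|(I-P_Y)\lambda_S|^2}Q\Big\}
\ge\frac{(p-2)!}Q\det(V_S^TV_S)\{\lambda_S^T(I-P)\xi_S\}^2 .
\]
Now insert
\[
Q^{-p/2}=\frac{\tau^p}{2^{p/2-1}\Gamma(p/2)}\int_0^\infty a^{p-1}e^{-\tau^2a^2Q/2}\,da
\]
and integrate over $e$. The sphere has area $2\pi^{(p-1)/2}/\Gamma((p-1)/2)$, and the duplication formula reduces the product of the constants to $2\tau^p$. With $u=a\lambda$, we find that $\E I_\epsilon$ is at least $2\tau^p$ times the integral, against $(da/a)(dR/R)\,db$, of
\[
\E\Big[a^{-3}\phi_{\epsilon I}\Big(\frac Wa,\frac{T-b^TW}a\Big)\,e^{-\tau^2(|u|^2+a^2\epsilon)/2}\sum_{|S|=d}J\prod_{i\in S}\frac{Ru_i(a-u_i)}a;\ \beta\in\mathcal B\Big].
\]
Change variables from $\xi_i$ to $w_i=\xi_i-u_i$. By \eqref{eq:prox}, the last product and the Jacobian combine into $\prod_S(1-\xi_i')\prod_{S^c}\xi_i'$, which is the conditional probability that the $B_i$ select $S$. Expanding the squares gives
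\[
e^{-\tau^2|u|^2/2}\prod_i\phi(\xi_i-v_i^Tb)=e^{-t\Delta-\tau^2T+b^TW}\prod_i\phi(w_i-v_i^Tb)\,e^{tw_{i,-}^2}.
\]
The first factor in the expectation is a probability density in $(W,T)$ that concentrates at the origin as $\epsilon\to0$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pr:lower}}

Write $\tO(x)$ for $O(x\log^Cn)$. Given $\rho\in[\rho_1,\rho_2]$, choose $R$ so that $D:=D(R)=\rho\ell$. Then
\begin{equation}\label{eq:scales}
\log R\sim\log(n/\ell)\asymp\log n,\qquad 1/R=\tO(n^{-1/2}),\qquad t/R=\tO(1/n),\qquad n/R\to\infty .
\end{equation}
We consider $|b-b_n|=\tO(n^{-1/2})$ and values of $a$ for which $\varepsilon=\Pr_{b_n}(w<-a)$ lies in $[1/R,(\log n)/R]$. The estimates below are uniform in $\rho$, and in the variables $(s,r)$ of Step 3 on compact sets.

By \eqref{eq:tails}, $a^2\sim2\nu\log R$ and $q(-a)\sim a\varepsilon/\nu$. Given $w<-a$, the density of $a(w+a)_-$ converges locally uniformly to the exponential density with mean $\nu$, and has uniformly exponential tails. Moving $b$ in its range, or $a$ by $o(1/a)$, multiplies $q(-a)$ and $\Pr_b(w<-a)$ by $1+o(1)$.

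\emph{Step 1: the proximal map.} Equation \eqref{eq:prox} is invariant under $(w,\xi,u)\mapsto(-a-w,-\xi,a-u)$. For $w\ge-a/2$ we have $\xi\ge0$ and
\[
\xi-w_+=u-w_-=\min(\xi,u)\le\min(\xi,ae^{-R\xi})\le\log(aR)/R .
\]
In the same range $u\xi\le a/R$ and $\xi\min(\xi,u)=\tO(R^{-2})$. Using the symmetry, we obtain, uniformly in $w$,
\begin{gather}
u-w_-=\xi-w_+=-(w+a)_-+\tO(1/R),\qquad u\xi=-a(w+a)_-+\tO(1/R),\label{eq:e1}\\
0\le\xi^2-w_+^2=(w+a)_-^2+\tO(R^{-2}).\label{eq:e2}
\end{gather}
It follows from \eqref{eq:e1}, \eqref{eq:tails} and the formula for $\nabla_b\log p_b$ that
\begin{equation}\label{eq:e3}
\E_b|F|+|\nabla_b\E_bF|=\tO(1/R)\qquad\text{for } F=(u-w_-)v,\ \ (u-w_-)w_-,\ \ u\xi .
\end{equation}

At fixed $w$, we have $\dot u:=\partial_au=\partial_a\xi=u\xi'/a\le\min[1,\{R(a-u)\}^{-1}]$. This is $O(1/R)$ for $w\ge1-a$. Its integral over $[-a,1-a]$ is $\tO(1/R)$, and $q\le R^{-1+o(1)}$ there. For $w\le-a-(\log n)^2/R$, both $a-u$ and $1-\xi'$ are smaller than any power of $1/n$. The remaining layer below $-a$ has probability $o(\varepsilon)$. As $|u+\xi|\le C(1+|w|)$, these observations give
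\begin{equation}\label{eq:e4}
\E_b(\dot u|v|^2)=\tO(1/R),\qquad \partial_a\E_b(u\xi)=\E_b\{\dot u(u+\xi)\}\sim a\varepsilon .
\end{equation}

\emph{Step 2: the two conditional laws.} Let $\eta=R\xi=\log\{(a-u)/u\}$. Since $(1-\xi')\,dw=|du|$, the pair $(u,v)$ restricted to $\{B=1\}$ has density $p_b(\eta/R-u,v)$ on $0<u<a$. This is at most $Ce^{-c(u^2+v_1^2)}$, because $|w|\ge u-1$. It converges locally uniformly to the limiting density of $(w_-,v)$ restricted to $\{w<0\}$. Hence $\E_bB\to\kappa$, and given $B=1$ we have $\eta/\log a\to1$ in every $L^l$. In particular,
\begin{equation}\label{eq:m1}
\E_b(u\xi B)\sim\mu(\log a)/R .
\end{equation}
Given $B=1$, the vector $X=(uv,\,u\eta/\log a)$ converges, with all moments, to $(vw_-,w_-)$ given $w<0$. The limit has a nonsingular covariance. Take two observations with $v_0$ of opposite signs, $u\in[1,2]$ and $v_1\in[-1,1]$. As a function of $(u,u',v_1,v_1')$, their sum converges in $C^1$ to the submersion $(u-u',\,uv_1+u'v_1',\,u+u')$. Thus $X$ satisfies the assumptions of Lemma \ref{le:local}(a) with $\epsilon_n=1$.

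Restricting to $\{B=0\}$ multiplies the density by $\xi'$. By \eqref{eq:e4} and $u\le a$,
\begin{equation}\label{eq:m2}
\E_b\{(u|v|+u^2|v|^2)(1-B)\}=\tO(1/R).
\end{equation}
The set $\{w>-a\}$ contributes $\tO(R^{-2})$ to $\E_b\{u\xi(1-B)\}$. Indeed, $u\xi=\tO(R^{-2})$ for $w\ge0$, while $\xi=\tO(1/R)$ for $-a<w<0$, where \eqref{eq:m2} applies. With \eqref{eq:e1}, this yields
\begin{equation}\label{eq:m3}
\E_b\{u\xi(1-B)\}\sim-\nu\varepsilon,\qquad \E_b\{(u\xi)^2(1-B)\}\sim2\nu^2\varepsilon,\qquad \E_b|u\xi|^3=O(\varepsilon).
\end{equation}
Where $1/2\le a(w+a)_-\le3$, we have $q\ge ca\varepsilon$, $\xi'\to1$ and $d(u\xi)/dw\sim a$. So, given $B=0$, the variable $u\xi$ has density at least $c\varepsilon$ on $[-2,-1]$. It also tends to zero in probability. It therefore satisfies the assumptions of Lemma \ref{le:local}(a) with $\epsilon_n=\varepsilon$.

\emph{Step 3: centering.} By \eqref{eq:m1} and \eqref{eq:m3}, $\E_{b_n}(u\xi)$ changes sign in our range of $a$. Let $a_0$ be its zero, which is unique by \eqref{eq:e4}, and put $k=n\varepsilon$ at $a=a_0$. Then
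\begin{equation}\label{eq:k}
\nu k\sim\frac{n\mu\log a_0}R\to\infty,\qquad \frac{2\nu^2k}{a_0^2}\sim\frac{n\mu\log a_0}{R\log R}\sim D .
\end{equation}
Let $m=\E_{b_n}\{(u-w_-)v\}$ at $a=a_0$, so that $m=\tO(1/R)$. Parametrize
\[
b=b_n+\Lambda^{-1}m+\frac s{\sqrt n},\qquad a=a_0+\frac r{a_0\sqrt k}.
\]
Use \eqref{eq:e3} to move $b$ and \eqref{eq:e4} to move $a$. Together with \eqref{eq:id2} and \eqref{eq:e2}, they give
\begin{equation}\label{eq:means}
\sqrt n\,\E_b(uv)=-\Lambda s+o(1),\qquad \frac{n\,\E_b(u\xi)}{\sqrt k}=r+o(1),\qquad n\,\E_b(\xi^2-w_+^2)\sim D .
\end{equation}
By \eqref{eq:id1} and $t/R=\tO(1/n)$, we also have $M(b,t)^n\sim M_n^ne^{ts^T\Lambda s}$.

The mean of $B$ requires an exact cancellation, because $1/R$ can be much larger than $n^{-1/2}$. We have $\E_bB=-\E_b(\partial_wu)$ and $-uw=w_-^2-(\xi^2-w_+^2)+u\xi$. So \eqref{eq:stein} gives
\[
\E_bB=\tau^2\E_b(w_-^2)+b^T\E_b(uv)-\E_b(\xi^2-w_+^2)+\E_b(u\xi)-2t\,\E_b\{(u-w_-)w_-\}.
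\]
The last two terms are $o(n^{-1/2})$. By \eqref{eq:id1}, \eqref{eq:id2} and \eqref{eq:scales}, the first is $\kappa_n+2t\,b_n^T\Omega s/\sqrt n+\tO(1/n)$. Hence $\E_bB=\kappa_n-b_n^TAs/\sqrt n-D/n+o(n^{-1/2})$, and
\begin{equation}\label{eq:bin}
\Pr_b(|S|=d)\sim n^{-1/2}\phi_{\kappa(1-\kappa)}\big(z+b_n^TAs+D/\sqrt n\big).
\end{equation}

\emph{Step 4: the density of $(W,T)$.} Condition on $S$, with $|S|=d$. Write $(W,T)=(W_1,T_1)+(W_0,T_0)$ for the independent sums over $S$ and $S^c$. The conditional mean of a sum $\sum_iF_i$ is
\[
n\,\E_bF+(d-n\E_bB)\{\E_b(F\mid B=1)-\E_b(F\mid B=0)\}.
\]
Here $d-n\E_bB=O(\sqrt n)$. The expression in braces is $o(1)$ for $F=uv$ and $\tO(1/R)$ for $F=u\xi$. By \eqref{eq:means}, the conditional means of $W/\sqrt n$ and $T/\sqrt k$ are thus $-\Lambda s+o(1)$ and $r+o(1)$.

Let $\mathcal G_1$ be the event that, on each half of $S$, the averages of $u$, $uv$, $vv^T$, $u\eta/\log a$, $v\eta/\log a$ and $(\eta/\log a)^2$ are within $o(1)$ of their means. Let $\mathcal G_0$ be the event that, on each half of $S^c$, $\sum u_iv_i$ is within $o(\sqrt n)$ of its mean, $\sum u_i=o(n)$, and $\sum(\xi_i^2-w_{i,+}^2)\le\{1+o(1)\}D/2$. If the tolerances decrease slowly enough, both events have probability tending to one. For $\mathcal G_0$ this follows from \eqref{eq:m2} and from \eqref{eq:e2}, which shows that the last sum has variance $O(k/a^4)=o(D^2)$. On $\mathcal G_0\cap\mathcal G_1$,
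\begin{equation}\label{eq:good}
\Delta\le\{1+o(1)\}D,\qquad J\sim n^2\det A\,\Big(\frac{n\mu\log a}R\Big)^2\sim n^2\nu^2k^2\det A,\qquad \frac1n\sum_iu_i\sim\mu .
\end{equation}
For $J$ we used $V_S^Tu_S=o(n)$, which makes $u_S^TP\xi_S$ negligible against $u_S^T\xi_S$. The last relation shows that $(b,R,\sum_iu_i/(na))\in\cK_n$.

Put $\omega=\sqrt n(\log a)/R=o(\sqrt k)$. By Lemma \ref{le:local}(a), the vector
\[
\Big(\frac{W_1-\E W_1}{\sqrt n},\ \frac{T_1-\E T_1}\omega\Big)
\]
restricted to $\mathcal G_1$ has density at least $\phi_\Xi-o(1)$, where $\Xi$ has upper left block $\Omega$. By the same lemma, $(T_0-\E T_0)/\sqrt k$ restricted to $\mathcal G_0$ has density at least $\phi_{2\nu^2}-o(1)$.

Now condition on the observations in $S^c$, and evaluate the first bound at a value of $(W_1,T_1)$ for which $|(W,T)|\le1$. On $\mathcal G_0$, its first argument is $\Lambda s+o(1)$. Integrate over those $T_0$ for which its second argument lies in $[-K,K]$. Throughout that range, $(T_0-\E T_0)/\sqrt k=-r+o(1)$. Letting $K\to\infty$ after $n$, we conclude that $(W,T)$ restricted to $\mathcal G_0\cap\mathcal G_1$ has density at least
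\begin{equation}\label{eq:dens}
\{1-o(1)\}\,n^{-1}\phi_\Omega(\Lambda s)\,k^{-1/2}\phi_{2\nu^2}(r)
\end{equation}
on the unit ball.

\emph{Step 5: integration.} Since $tD$ is bounded, \eqref{eq:good} allows us to apply Lemma \ref{le:kr} with $\psi$ equal to $1-o(1)$ times the product of \eqref{eq:bin}, \eqref{eq:dens} and $n^2\nu^2k^2e^{-tD}\det A$, for $(s,r)$ in a compact set. We have
\[
db=\frac{ds}n,\qquad \frac{da}a\sim\frac{dr}{a_0^2\sqrt k},\qquad \Big|\frac{dR}R\Big|=\frac{\ell\,d\rho}{D}.
\]
The factors that involve $k$ combine with the factor $2$ in the lemma into $2\nu^2k/a_0^2\sim D$. Let the compact set increase to $\reals^3$ and use \eqref{eq:gauss}. The lower limit in the proposition is then at least
\[
\lim_n\int_{\rho_1}^{\rho_2}c_0\,\phi_{\sigma^2}\big(z+\rho\ell/\sqrt n\big)\,e^{-t\ell\rho}\,d\rho=\int_{\rho_1}^{\rho_2}f .
\]
\hfill$\Box$

\section{Proof of Theorems \ref{th:intrinsic} and \ref{th:full} (The LPEP prior)}\label{ap:lpep}

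Let $\mathsf Q$ be the joint law of $(X,\theta,y^*)$ in Section \ref{sec:lpep}. Its density with respect to the law without conditioning is $\mathbf 1_\cE/\tilde m(\cA(X))$. A subscript $\theta$ refers to $\alpha=(\logit\theta,0)$. The probability $\tilde m(y)$ is smallest for balanced $y$, where Stirling's formula bounds it below by $c\,2^{-n}/\sqrt n$. By \eqref{eq:cover}, every event $\mathcal F$ therefore satisfies
\begin{equation}\label{eq:dom}
\mathsf Q(\mathcal F)\le C\sqrt n\int_0^1\frac{\Pr_\theta(\cE)}{\Pr_{1/2}(\cE)}\,\Pr_\theta(\mathcal F\mid\cE)\,\frac{d\theta}{\sqrt{\theta(1-\theta)}} .
\end{equation}

\emph{The ratio in \eqref{eq:dom}.} Let $F(x)=\E\exp\{t(g+x)_-^2\}$, so that $M_\theta((x,0),t)=\theta F(x)+(1-\theta)F(-x)$. For $t$ bounded away from $1/2$, we have $F'(0)\le-ct$ and $F''\le Ct$ on $[-1,1]$. Taking $x$ to be a small multiple of $2\theta-1$ gives
\begin{equation}\label{eq:gain}
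\min_bM_\theta(b,t)\le M(0,t)\,e^{-ct(\theta-1/2)^2},\qquad M(0,t)=(1+\tau^{-1})/2 .
\end{equation}
Suppose first that $\kappa>1/2$. We claim that
\begin{equation}\label{eq:ratio}
\Pr_\theta(\cE)/\Pr_{1/2}(\cE)\le Ce^{-cn(\theta-1/2)^2}\qquad\text{for all }\theta .
\end{equation}
Let $t_0$ be the tilt of Theorem \ref{th:beyond} for fair labels. For $|\theta-1/2|\ge n^{-1/4}$, use \eqref{eq:crofton}, \eqref{eq:chernoff} and \eqref{eq:gain} at $t_0$ in the numerator, and \eqref{eq:prob} in the denominator. The factor $\sqrt n$ that is lost is absorbed by reducing $c$. For the remaining $\theta$, formula \eqref{eq:prob} holds uniformly, since Theorem \ref{th:beyond} allows any sequence $\alpha\to0$. By \eqref{eq:id1}, the logarithm of $\tau^dM_\theta(b(t),t)^n$ has derivative $\{n\kappa(t)-d\}/\tau^2$ in $t$. It is thus minimized at the tilt used in \eqref{eq:prob}. Replacing that tilt by $t_0$ and applying \eqref{eq:gain} proves \eqref{eq:ratio}.

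If $\kappa=1/2$, then $\Pr_{1/2}(\cE)=e^{-o(n)}$ by \eqref{eq:cover}, and $\tau^{1/2}M(0,t)=1+O(t^2)$. For a small fixed $t$, the same three inequalities show that the ratio is exponentially small outside any given neighborhood of $\theta=1/2$. Hence $\theta\to1/2$ in $\mathsf Q$-probability whenever $\kappa\ge1/2$.

\emph{Proof of Theorem \ref{th:intrinsic}.} We first show that the law of $\theta$ given $X$ converges to $F_\kappa$ in probability, and that
\begin{equation}\label{eq:suff}
n^{-1}X_\gamma^Ty^*-(\theta,0,\dots,0)^T\to0\quad\text{in $\mathsf Q$-probability}.
\end{equation}

Let $\kappa<1/2$. The function $\theta\mapsto h(\logit\theta,0)$ is a minimum of affine functions. It is concave and positive, and it equals $1/2$ at $\theta=1/2$, so it equals $\kappa$ at no more than two points. At all other $\theta$, the theorem of Cand\`es and Sur shows that $\Pr_\theta(\cE\mid X)\to\mathbf 1\{h>\kappa\}$ in $L^1$. This includes $\kappa=0$, because removing covariates preserves non-separation. The law of $\theta$ given $X$ therefore converges as claimed. Also, $\tilde m(\cA(X))$ has a positive limit, so \eqref{eq:suff} follows from the law of large numbers without conditioning.

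Let $\kappa\ge1/2$. We have shown that $\theta\to1/2$. Given $(X,y^*)$, $\theta$ has its usual beta posterior, so $n^{-1}\sum_iy_i^*-\theta\to0$. The set $\cA(X)$ depends only on the column space of $X$, and hence $\mathsf Q$ is invariant under rotations of the whitened covariates. In these coordinates, $\sum_iy_i^*x_i$ has a uniform direction. Its length is $O_P(n)$, because the covariate matrix has operator norm $O_P(\sqrt n)$. Each fixed coordinate is thus $O_P(n/\sqrt p)$, which proves \eqref{eq:suff}.

The normalized log-likelihood of model $\gamma$ is $\beta^TX_\gamma^Ty^*/n-n^{-1}\sum_i\log\{1+\exp(x_{\gamma,i}^T\beta)\}$. Under $\mathsf Q$ the law of $X$ is unchanged, so the second term and its Hessian converge locally uniformly. By concavity and \eqref{eq:suff},
\[
\hat\beta_\gamma(y^*)-(\logit\theta,0,\dots,0)^T\to0,\qquad H_\gamma(y^*)/n-\theta(1-\theta)\Sigma_\gamma\to0
\]
in probability. Nondegenerate normal laws are continuous in their parameters in total variation, and the theorem follows from \eqref{eq:lpep}. \hfill$\Box$

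\emph{Proof of Theorem \ref{th:full}.} We have $\|\hat\beta\|=\hat R(1+|\hat b|^2)^{1/2}$. For $\theta=1/2+x/\sqrt n$ with $x$ fixed, Theorems \ref{th:beyond} and \ref{th:fit} show that, under $\Pr_\theta(\cdot\mid\cE)$, $\|\hat\beta\|/r_n$ converges in law to a variable $\mathcal R$ with the distribution function in \eqref{eq:fair}. By \eqref{eq:dom}, \eqref{eq:ratio} and dominated convergence,
\[
\limsup\mathsf Q\{\|\hat\beta\|/r_n\notin[1/K,K]\}\le C\,\Pr\{\mathcal R\notin[1/K,K]\}.
\]
The right side tends to zero as $K\to\infty$, which proves the first assertion.

Given $(X,y^*,\delta)$, the component of $\beta$ along $\hat\beta$ is normal with mean $\|\hat\beta\|$. A normal density with mean one is bounded on $[-1/2,1/2]$ uniformly in its variance. The conditional probability of $\{\|\beta\|\le x\|\hat\beta\|\}$ is therefore at most $Cx$, which gives the second assertion.

Finally, if $\tilde m$ is uniform, then $\tilde m(\cA(X))$ is almost surely constant by \eqref{eq:cover}. The law of $(X,y^*)$ is then exactly $\Pr_{1/2}(\cdot\mid\cE)$. \hfill$\Box$

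\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint.

Bobkov, S. G. and Chistyakov, G. P. (2015). Entropy power inequality for the R\'enyi entropy. \emph{IEEE Transactions on Information Theory} 61, 708--714.

Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics} 48, 27--42.

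Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} 14, 326--334.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. \emph{Bayesian Analysis} 10, 75--107.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018). Power-expected-posterior priors for generalized linear models. \emph{Bayesian Analysis} 13, 721--748.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Annals of Applied Probability} 27, 1--47.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proceedings of Machine Learning Research} 107, 287--327.

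McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete and Computational Geometry} 51, 926--963.

Montanari, A., Ruan, F., Sohn, Y. and Yan, J. (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.

P\'erez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. \emph{Biometrika} 89, 491--512.

Porwal, A. and Rodriguez, A. (2021). Laplace power-expected-posterior priors for generalized linear models with applications to logistic regression. arXiv:2112.02524.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Annals of Statistics} 18, 779--789.

Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis--Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences} 116, 14516--14525.

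Zhao, Q., Sur, P. and Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28, 1835--1861.

\endgroup
\end{document}
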